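# Online Learning of the Kalman Filter under Heavy-Tailed Noise: Three Moments in Expectation, Four in Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online prediction of an unknown, partially observed, non-explosive linear system whose noise has only $q>2$ bounded moments. For Gaussian noise, Tsiamis and Pappas showed that least squares has polylogarithmic regret against the Kalman filter. We determine how far this guarantee extends. Up to logarithmic factors, the minimax regret after $N$ observations is $N^{\max\{0,\,4/q-1\}}$ at a fixed high confidence level, and $N^{\max\{0,\,3-q\}}$ in expectation. The lower bounds apply to every algorithm, even for a stable system with two states and one output. Least squares attains the first rate but not the second, which we attain with a new nonlinear predictor. In particular, for $3\le q<4$ the expected regret can be kept polylogarithmic, although every algorithm suffers polynomial regret with constant probability on some system.

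## 1 Introduction

The Kalman filter depends on the noise only through its covariances, and it is the best linear predictor whatever the noise distribution. It is therefore a natural benchmark for data with occasional large disturbances.

When the model is unknown, the filter must be learned. Tsiamis and Pappas [1] proved that online least squares does so with $\mathrm{poly}\log N$ regret for non-explosive systems with Gaussian noise. Gaussianity gives them more than light tails: it makes the innovations independent. Without it they are only uncorrelated, and one disturbance can make several consecutive innovations large.

In this paper, we ask how many noise moments polylogarithmic regret requires. Our contributions are the following.

**Lower bounds for all algorithms.** With $q<4$ moments, regret of order $N^{4/q-1}$ occurs with constant probability. With $q<3$ moments, the expected regret is at least of order $N^{3-q}$.

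**Optimality of least squares in probability.** The algorithm of [1] matches the first bound for non-explosive systems. Its expected regret, however, can be of order $N^{2-q/2}$.

**Three moments suffice in expectation.** We match the second bound, again for non-explosive systems. Our predictor clips large residuals when it estimates the filter. It then recovers the cost of the clipping bias through a nonlinear correction that acts only after large residuals.

The table lists the worst-case rates, up to logarithmic factors.

| | $2<q<3$ | $3\le q<4$ | $q\ge4$ |
|---|---|---|---|
| Optimal regret at fixed confidence | $N^{4/q-1}$ | $N^{4/q-1}$ | $1$ |
| Optimal expected regret | $N^{3-q}$ | $\le 1$ | $\le 1$ |

### 1.1 Related work

Polylogarithmic regret against the Kalman filter was proved in [1] and by Ghai et al. [2], and sharpened to $O(\log^3N)$ by Qian and Zheng [3]. These results assume Gaussian noise. Pai and Zheng [4] treat nonstochastic disturbances. Standard individual-sequence bounds, such as the one used in [2], scale with the largest squared error. Here that can be of order $N^{2/q}$, which is polynomial for every $q$. The lower bound of Ye et al. [5] concerns state estimation, a different task.

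Asymptotic normality of least squares for ARMA models with uncorrelated innovations is known under slightly more than four moments [6]. For independent data, nonlinear predictors can outperform least squares against a linear benchmark [7, 8]. Those results bound the response or its conditional second moment, and no such bound is available here. Audibert [9] showed that a rule that is optimal in expectation can have poor deviations. We are not aware of an earlier three-moment threshold for this kind of prediction problem.

We borrow several tools: rare-outlier constructions from mean estimation [10], clipped residual autocovariances [11], medians over blocks [12], the block small-ball method [13], and the least-squares recursion of Lai and Wei [14].

**Paper organization.** Section 2 states the problem, Section 3 the algorithms and Section 4 the results. Sections 5 and 6 give extensions and open questions. All proofs are in the Appendix.

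**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $A^*$ for the transpose, $\rho(A)$ for the spectral radius and $x_+=\max\{x,0\}$. The notation $\tilde O$ hides constants and powers of $\log N$, both of which may depend on the parameters of the model class. The map $\operatorname{clip}_M(z)=z\min\{1,M/\|z\|\}$ projects onto the ball of radius $M$. Both $\operatorname{clip}_M(z)$ and $z-\operatorname{clip}_M(z)$ are 1-Lipschitz.

## 2 Problem Formulation

Consider the system
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,$$
with noise covariances $Q$ and $R$. Its steady-state Kalman filter is
$$\hat x_{k+1}=A\hat x_k+Ke_k,\qquad \hat y_k=C\hat x_k,\qquad e_k=y_k-\hat y_k,\qquad \hat x_0=0.$$
Here $\bar R=CPC^*+R$, $K=APC^*\bar R^{-1}$, and $P\succeq0$ solves $P=APA^*+Q-K\bar RK^*$.

Fix $n\ge2$, $m\ge1$, $B\ge5$ and $\rho\in[1/2,1)$.

**Assumption 1.** There are at most $n$ states and at most $m$ outputs, and $\rho(A)\le1$. The matrices $A,C,Q,R,R^{-1},P$ have norm at most $B$, and $\|(A-KC)^t\|\le B\rho^t$ for all $t\ge0$.

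**Assumption 2.** We have $w_k=Q^{1/2}\omega_k$, $v_k=R^{1/2}\nu_k$ and $x_0=P^{1/2}\xi_{-1}$. The sequences $(\omega_k)$ and $(\nu_k)$ are each i.i.d., and they and $\xi_{-1}$ are mutually independent. All these vectors have mean zero and identity covariance. With $\xi_k=(\omega_k,\nu_k)$ for $k\ge0$, we have $\mathbb E\|\xi_k\|^q\le B^q$ for all $k\ge-1$.

Let $\mathcal C_q$ be the class of such models. It shrinks as $q$ grows. We need no minimality assumption.

**Problem 1.** An algorithm, possibly randomized, chooses $\tilde y_k$ from $y_0,\dots,y_{k-1}$. As in [1], its regret is
$$\mathcal R_N=\sum_{k=1}^N\|y_k-\tilde y_k\|^2-\sum_{k=1}^N\|y_k-\hat y_k\|^2 .$$
Find the best bounds on $\mathcal R_N$ that hold uniformly over $\mathcal C_q$, in probability and in expectation.

### 2.1 Kalman filter background

Second-order properties of the filter do not depend on the noise law. Thus $e_k$ has covariance $\bar R$ and is uncorrelated with $y_0,\dots,y_{k-1}$. However, $\mathbb E[e_k\mid y_0,\dots,y_{k-1}]$ need not vanish, so a nonlinear predictor may beat the filter. A lower bound must rule out such gains, and an algorithm may exploit them.

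## 3 Online Prediction Algorithms

Both algorithms predict zero before time $T_{\rm init}$ and then work in epochs $[T,2T)$, where $T=2^iT_{\rm init}$. Within an epoch, let $p=\lceil\beta\log T\rceil$ and let $Z_t$ stack $y_{t-p},\dots,y_{t-1}$. The Kalman prediction is close to $GZ_t$, where
$$G=\begin{bmatrix}C(A-KC)^{p-1}K&\cdots&CK\end{bmatrix}.$$

**Least squares (LS).** The algorithm of [1] predicts $\tilde y_k=\tilde G_{k-1}Z_k$, where $\lambda>0$ and
$$\bar V_k=\lambda\,\mathrm{Id}+\sum_{t=p}^kZ_tZ_t^*,\qquad \tilde G_k=\Big(\sum_{t=p}^ky_tZ_t^*\Big)\bar V_k^{-1}.$$

To describe the new predictor, define for an interval $I$
$$\langle u,z\rangle=\frac1{|I|}\sum_{t\in I}u_tz_t^*,\qquad |u|^2=\operatorname{tr}\langle u,u\rangle .$$
A prime, as in $\langle u,z\rangle'$ or $|u|'$, means that the first $p$ terms of the sum are omitted. Put $X_t=Z_{t-p}$.

For a candidate $G'$, let $r_t=y_t-G'Z_t$ and let $\hat E_t$ stack $r_{t-p},\dots,r_{t-1}$. Call $G'$ *admissible* on $I$ if $|r|^2\le\min_{G''}|y-G''Z|^2+M^{-2}$. An admissible candidate has score
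$$S_I(G')=\big\|\langle r,X\rangle(\langle X,X\rangle+\mathrm{Id})^{-1/2}\big\|+\big\|\langle r,\operatorname{clip}_M(\hat E)\rangle'\big\| .$$
Other candidates have score $+\infty$. The score is small when the residuals are nearly uncorrelated with the distant outputs and with their own clipped recent past.

**Algorithm 1 (Clip and correct).** Replace $q$ by $\min\{q,3\}$. In the epoch $[T,2T)$, set $M=(\log T)^a$ and $W=[T/4,3T/4]$.

1. Let $L=2\lceil\log^2T\rceil+1$. Cut $W$ into $2L$ equal intervals, discarding any remainder, and call every second interval a block. Choose $\hat G$ to minimize the median of the $L$ block scores over $\|G'\|\le\log T$.
2. Let $M_j=2^jM$, and let $J$ be the first index with $M_J\ge\sqrt T$. For $1\le j\le J$, put $\psi_j=\operatorname{clip}_{M_j}-\operatorname{clip}_{M_{j-1}}$. Using the residuals of $\hat G$, compute
$$\hat g_j=\operatorname{clip}_1\Big(\frac1{|W|}\sum_{t\in W}r_t\,\psi_j(\hat E_t)^*\Big).$$
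3. For $T\le k<2T$, predict
$$\tilde y_k=\hat GZ_k+M^{q/2-1}\sum_{j=1}^J\hat g_j\,\psi_j(\hat E_k).$$

The scores are lower semicontinuous, so the minimum in Step 1 exists. Ties are broken lexicographically. We do not claim that this step runs in polynomial time.

## 4 Regret Analysis

**Theorem 1 (Lower bounds).** Let $2<q<4$. There are $c,\delta_0,N_0>0$, depending only on $q$, such that the following hold for every algorithm and every $N\ge N_0$.

(a) For each $\delta\in(0,\delta_0]$, some model in $\mathcal C_q$ satisfies
$$\mathbb P\big(\mathcal R_N\ge c\,(N/\delta)^{4/q-1}\big)>\delta .$$

(b) Some model in $\mathcal C_q$ satisfies $\mathbb E\mathcal R_N\ge cN^{3-q}$.

These are minimax bounds, so the hard model depends on $N$.

**Theorem 2 (Regret of least squares).**

(a) Let $q>2$ and let $\beta$ be large enough, depending on the class. For every model in $\mathcal C_q$, with probability at least $1-\delta$, LS satisfies
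$$\mathcal R_N\le\mathrm{poly}(1/\delta)\,\tilde O\big(N^{(4/q-1)_+}\big).$$

(b) Let $2<q<4$ and fix any $\beta,\lambda,T_{\rm init}$. For some $c>0$ and all large $N$, LS has $\mathbb E\mathcal R_N\ge cN^{2-q/2}$ on some model in $\mathcal C_q$.

**Theorem 3 (Optimal expected regret).** Let $q>2$ and let $\beta,a,T_{\rm init}$ be large enough, depending on the class. Then Algorithm 1 satisfies
$$\sup_{\mathcal C_q}\mathbb E\mathcal R_N\le\tilde O\big(N^{(3-q)_+}\big).$$

Polylogarithmic regret is therefore achievable at every fixed confidence level exactly when $q\ge4$. It is achievable in expectation exactly when $q\ge3$.

### 4.1 Regret analysis overview

**Lower bounds.** We add to white noise rare pairs of consecutive spikes $\pm(H,bH)$, where the sign $b$ is unknown. A pair occurs with probability $\theta=H^{-q}$ per step. The Kalman filter knows $b$, and its expected gain over the zero predictor is of order $N\theta^2H^4$. A learner can exploit $b$ only from the second pair onward, which gains about $N^2\theta^2H^2$. Taking $H^2$ to be a large multiple of $N$ leaves a gap of order $N^{3-q}$. For the bound in probability, we take $\theta\asymp\delta/N$ and condition on seeing exactly one pair.

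**Clipping bias.** Step 1 has squared error about $\|h\|^2+1/T$, where $h$ is the correlation of an innovation with its clipped past. Let $g_j$ be the correlation estimated by $\hat g_j$. The unclipped correlation is zero, so $h\approx-\sum_jg_j$. A large bias thus implies that the innovations are predictable after large residuals. Step 3 gains about $M^{q/2-1}\sum_j\|g_j\|^2$, which pays for the bias.

**Why three moments suffice.** The variance of $\hat g_j$ is about $M_j^{4-q}/T$. A linear filter built from this estimate would pay that variance at every step. Our correction is active only after residuals of size at least $M_{j-1}$, which carry energy $M_j^{2-q}$. The product $M_j^{6-2q}/T$ does not grow with $j$ when $q\ge3$.

## 5 Extensions

**Known dynamics.** In each lower bound, $A$, $C$ and $R$ are known, and the two candidate matrices $Q$ differ only in the sign of the off-diagonal entry. Theorem 1 therefore applies to output prediction with known dynamics and unknown noise statistics.

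**Alternative regret definition.** The regret against the best predictor in hindsight, from any class containing the Kalman filter, is at least $\mathcal R_N$. So Theorem 1 also holds for the alternative regret in Section 5 of [1].

## 6 Conclusion and Future Work

The polylogarithmic dependence on $N$ in [1] survives at fixed confidence down to four moments, and in expectation down to three. Neither threshold can be lowered. We have not determined the optimal powers of $\log N$ or of $1/\delta$. It is also open whether the rate of Theorem 3 can be attained in polynomial time.

# Appendix

## A Notation and organization

Appendices B and C collect tools for the upper bounds. Appendices D, E and F prove the three theorems. Appendix D can be read on its own.

For the upper bounds we fix an epoch, with $T$ larger than a constant, and assume without loss of generality that $q\le4$. We write $u\lesssim z$ if $u\le c(\log T)^cz$. Here $c$ may depend on the class, $\beta$ and $\lambda$, **but not on $M$ or $a$**.

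Let $\mathcal A$ be the event that $\|\xi_k\|\le T^{c_1}$ for all $-1\le k\le2T$. Then $\mathbb P(\mathcal A^c)=O(T^{1-qc_1})$. We first fix a large $c_1$, depending only on $n$ and $q$.

A quantity is *negligible* if its $L^q$ norm and its supremum on $\mathcal A$ are $O(\rho^pT^c)$, with $c$ independent of $\beta$. We choose $\beta$ so that negligible quantities are smaller than whichever fixed power of $1/T$ is needed. The exponent $a$ is chosen next, and $T_{\rm init}$ last.

## B Linear systems theory

**Lemma B.1.** If $F$ has size at most $n$ and $\rho(F)\le1$, then $F^j=\sum_{l<n}c_{jl}F^l$ with $|c_{jl}|\le c_n(1+j)^{n-1}$.

*Proof.* Interpolate $z^j$ at the eigenvalues, with multiplicity, in Newton form. The divided difference of order $l$ has modulus at most $\binom jl$. The corresponding Newton polynomial has coefficients at most $2^l$. Now apply the Cayley–Hamilton theorem. ∎

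In particular, $\|A^t\|=O((1+t)^{n-1})$ uniformly over the class.

The error $\tilde x_t=x_t-\hat x_t$ satisfies
$$\tilde x_{t+1}=(A-KC)\tilde x_t+w_t-Kv_t,\qquad e_t=C\tilde x_t+v_t .$$
So the coefficient of $\xi_k$ in $e_t$ is $O(\rho^{t-k})$. For $t\ge p$, let $\varepsilon_t$ be the part of $e_t$ that involves $\xi_{t-p+1},\dots,\xi_t$. The process $\varepsilon_t$ is stationary, and $e_t-\varepsilon_t$ is negligible.

Let $E_t$ stack $\varepsilon_{t-p},\dots,\varepsilon_{t-1}$. By Section 2.1, $\mathbb E\varepsilon_tZ_t^*$ and $\mathbb E\varepsilon_tE_t^*$ are negligible. Unrolling the filter gives
$$y_t=GZ_t+\varepsilon_t+\eta_t,\qquad Z_t=F_1E_t+F_2X_t+\eta_t', \tag{1}$$
where $\eta_t,\eta_t'$ are negligible and $\|F_1\|+\|F_2\|\lesssim1$. For the second identity, express $Z_t$ through $\hat x_{t-p}$ and the last $p$ innovations. Then express $\hat x_{t-p}$ through $X_t$, with remainder $(A-KC)^p\hat x_{t-2p}$.

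Let $\Gamma=\mathbb EZ_{2T}Z_{2T}^*$. The measurement noise gives $\Gamma\succeq\mathrm{Id}/B$. For $p\le t\le2T$, the innovation form gives
$$\phi_t:=\Gamma^{-1/2}Z_t=\sum_{i=1}^t\Phi_ie_{t-i},\qquad \sum_{i=1}^{2T}\Phi_i\bar R\Phi_i^*=\mathrm{Id}. \tag{2}$$
The matrices $\Phi_i$ do not depend on $t$, and $\Phi_i=F_3A^{i-p-1}K$ for $i>p$ and a fixed matrix $F_3$.

By the Marcinkiewicz–Zygmund inequality and Assumption 2, every scalar linear function $Y$ of the noise satisfies
$$\|Y\|_{L^q}\le c\|Y\|_{L^2}. \tag{3}$$
In particular, $\|\phi_t\|_{L^q}\lesssim1$.

## C Statistical toolbox

**Lemma C.1 (Persistency of excitation).** Let $I\subset[T/4,T]$ be an interval of length at least $T/\log^3T$. Then $\langle Z,Z\rangle\succeq\Gamma/(c\log^cT)$ on $\mathcal A$, outside an event of probability $e^{-\log^2T}$.

*Proof.* Fix a unit vector $u$. Put $s=\lfloor T/(2\log^6T)\rfloor$ and $\sigma^2=\sum_{i\le s}u^*\Phi_i\bar R\Phi_i^*u$.

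Apply Lemma B.1 to $A^{s'}$, where $s'=\lfloor(s-p)/n\rfloor$. It expresses each $\Phi_{p+1+i+js'}$, with $0\le i<s'$, through the matrices $\Phi_{p+1+i+ls'}$ with $l<n$. By (2), $1\le c(T/s')^{2n-1}\sigma^2$. Hence $\sigma\gtrsim1$.

For $t\in I$, let $Y$ be the part of $u^*\phi_t$ involving $\xi_{t-2s},\dots,\xi_{t-1}$. The variable $\sum_{i\le s}u^*\Phi_ie_{t-i}$ has variance $\sigma^2$, and its covariance with $u^*\phi_t$ is also $\sigma^2$. Up to a negligible term it involves only those noises. Cauchy–Schwarz therefore gives $\mathbb EY^2\ge\sigma^2/2$.

By (3), the $L^q$ and $L^2$ norms of $z+Y$ are comparable, uniformly over constants $z$. The Paley–Zygmund inequality gives a constant $c_0>0$ such that
$$\mathbb P\big(|u^*\phi_t|\ge\sigma/4\ \big|\ \xi_k,\ k<t-2s\big)\ge c_0 .$$
Apply Azuma's inequality in each residue class modulo $2s$. Except with probability $Te^{-\Omega(\log^3T)}$, at least a fraction $c_0/2$ of the times in $I$ satisfy $|u^*\phi_t|\ge\sigma/4$.

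On $\mathcal A$ we have $\|\phi_t\|\le T^{c}$. It therefore suffices to take a union bound over a $T^{-c-1}$-net of the sphere, which has $e^{O(\log^2T)}$ points. ∎

**Lemma C.2 (Cross terms).**

(a) For $t_0\ge p$, the $L^{q/2}$ norm of $\max_{k\le2T}\|\sum_{t=t_0}^k\varepsilon_t\phi_t^*\|$ is $\lesssim T^{2/q}$. For $t_0\ge2p$, the same holds with $E_t$ in place of $\phi_t$.

(b) Let $X_t^\circ=X_t1\{\|X_t\|\le T^c\}$, with $c$ so large that $X^\circ=X$ on $\mathcal A$. Let $I$ be as in Lemma C.1, with first point $t_0$. Then
$$\mathbb E\Big[\big\|\langle\varepsilon,X^\circ\rangle(\langle X^\circ,X^\circ\rangle+\mathrm{Id})^{-1/2}\big\|^2\ \Big|\ \xi_k,\ k\le t_0-p\Big]\lesssim\frac1T .$$
The same holds with primes.

*Proof.* (a) The vector $\varepsilon_t$ is centered and independent of the noise up to time $t-p$, and $\phi_t$ is linear in the noise. So the conditional mean of $\varepsilon_t\phi_t^*$ given that noise equals its mean, which is negligible. After centering, each residue class modulo $p$ is thus a martingale difference sequence, with $L^{q/2}$ norms $\lesssim1$.

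The von Bahr–Esseen inequality states that $\mathbb E|\sum D_i|^r\le2\sum\mathbb E|D_i|^r$ for martingale differences and $1\le r\le2$. Apply it entrywise with $r=q/2$, together with Doob's inequality. The proof for $E_t$ is identical.

(b) Index one residue class modulo $p$ by $i$. Put $S_i=\sum_{l\le i}\varepsilon_lX_l^{\circ*}$ and $V_i=\mathrm{Id}+\sum_{l\le i}X_l^\circ X_l^{\circ*}$. Then
$$\|S_iV_i^{-1/2}\|^2\le\|S_{i-1}V_{i-1}^{-1/2}\|^2+2\varepsilon_i^*S_{i-1}V_i^{-1}X_i^\circ+\|\varepsilon_i\|^2X_i^{\circ*}V_i^{-1}X_i^\circ .$$
Here $\varepsilon_i$ is centered and independent of $(S_{i-1},V_i,X_i^\circ)$, also under the conditioning. Moreover, $\sum_iX_i^{\circ*}V_i^{-1}X_i^\circ\le\log\det V_{\rm last}\lesssim1$. So the final value has conditional mean $\lesssim1$.

Sum over the $p$ classes, using that the full regularized Gram matrix dominates that of each class, and normalize by $|I|$. ∎

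Define the envelope
$$U_t=\sum_{i=0}^p\big(\|\varepsilon_{t-i}\|+\|\phi_{t-i}\|+T\|\eta_{t-i}\|\big).$$
It satisfies $\|U_t\|_{L^q}\lesssim1$.

**Lemma C.3 (Energy).** Let $\bar U=|W|^{-1}\sum_{t\in W}U_t^2$. For every $\alpha>0$,
$$\mathbb E\min\{1,\alpha^2\bar U^2\}\lesssim\alpha^2+T^{2-q}.$$

*Proof.* Stack the vectors $T^{-1/2}(\varepsilon_t,\phi_t,T\eta_t)$ over $T/4-p\le t\le3T/4$, and write the result as $Y=\sum_{k=-1}^{T}N_k\xi_k$. Then $\bar U\lesssim\|Y\|^2$. By (2), the geometric decay of the coefficients of $e_t$, and Young's convolution inequality, $\|N_k\|^2\lesssim1/T$.

Put $z=T^{1-1/q}$. Outside an event of probability $O(T^{2-q})$, every $\xi_k$ in this sum equals $\xi_k1\{\|\xi_k\|\le z\}$. Let $Y'$ be the sum formed from these truncations. Its mean satisfies
$$\|\mathbb EY'\|\lesssim\sqrt T\,z^{1-q}\le1,$$
because $(q-1)^2/q\ge1/2$.

Independent centered vectors satisfy $\mathbb E\|\sum Y_k\|^4\le3(\sum\mathbb E\|Y_k\|^2)^2+\sum\mathbb E\|Y_k\|^4$. Hence $\mathbb E\|Y'\|^4\lesssim1+z^{4-q}/T$. This is $\lesssim1$, because $(q-1)(4-q)\le q$. ∎

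## D Proof of Theorem 1

### D.1 The hard models

Let $b\in\{\pm1\}$, let $H$ be large, and put $\theta=H^{-q}$ and $\mu=\theta H^2$. In both applications $\mu\to0$ as $N\to\infty$, so we assume $\mu\le1/2$. Take
$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix},\qquad v_k\sim\mathcal N(0,1),\qquad w_k=w_k^0+o_k\begin{bmatrix}1\\b\end{bmatrix}.$$
Here $w_k^0\sim\mathcal N(0,\mathrm{Id})$. Independently, $o_k$ equals $H$ or $-H$ with probability $\theta/2$ each, and is zero otherwise. Let $x_0\sim\mathcal N(0,P)$.

We have $Q_{11}=Q_{22}=1+\mu$ and $Q_{12}=b\mu$. The Riccati equation is solved by
$$P=\begin{bmatrix}\bar R-1&b\mu\\ b\mu&1+\mu\end{bmatrix},\qquad K=\begin{bmatrix}\kappa\\0\end{bmatrix},\qquad \kappa=\frac{b\mu}{\bar R},$$
where $\bar R\in[2,4]$ is the larger root of
$$\bar R=3+2\mu-\mu^2/\bar R. \tag{4}$$
Since $(A-KC)^t=(-\kappa)^{t-1}(A-KC)$ for $t\ge1$, Assumption 1 holds with $B=5$ and $\rho=1/2$. Since $Q\succeq\mathrm{Id}$ and $\mathbb E|o_k|^q=1$, so does Assumption 2.

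With $o_{-1}=o_{-2}=0$, the outputs and Kalman predictions are
$$y_k=z_k+o_{k-1}+b\,o_{k-2},\qquad \hat y_k=\kappa e_{k-1}.$$
The $z_k$ are Gaussian and independent of the $o_k$. For $k\ge2$ they are i.i.d. $\mathcal N(0,3)$ and independent of $(z_0,z_1)$. The pair $(z_0,z_1)$ has variances $\bar R$ and $3+\mu$, and covariance $b\mu$.

We draw $b$ uniformly. A lower bound for this mixture implies the same bound for one of the two models.

### D.2 Proof of part (a)

Take $\theta=20\delta/N$, with $20\delta_0\le1$. Then $H^2\ge N^{2/q}$, so $\sqrt N=o(H^2)$.

Let $\Omega$ be the event that exactly one of $o_0,\dots,o_{N-1}$ is nonzero and that its index $\tau$ is at most $N-2$. For small $\delta_0$ and large $N$, $\mathbb P(\Omega)\ge10\delta$. Condition on $\Omega$ and $\tau$.

Replace the covariance of $z_0$ and $z_1$ by zero. This changes conditional probabilities by $O(\mu)=o(1)$, and it makes the $z_k$ independent of each other and of $b$. We compare both predictors with the zero predictor.

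*The learner.* We have
$$\sum_{k=1}^N\big[(y_k-\tilde y_k)^2-y_k^2\big]=\sum_{k=1}^N(\tilde y_k^2-2z_k\tilde y_k)-2o_\tau\tilde y_{\tau+1}-2b\,o_\tau\tilde y_{\tau+2}.$$
Each $z_k$ has variance at most 4. Hence $\exp\big(\frac18\sum_{k\le t}(2z_k\tilde y_k-\tilde y_k^2)\big)$ is a supermartingale, and the first sum is at least $-40$ with probability at least $1-e^{-5}$.

The sign of $o_\tau$ is independent of $\tilde y_{\tau+1}$, and $b$ is independent of $(o_\tau,\tilde y_{\tau+1},\tilde y_{\tau+2})$. So with probability at least $1/4$, the last two terms are both nonnegative.

*The filter.* Let $\|y\|^2=\sum_{k=0}^Ny_k^2$, and define $\|e\|$ likewise. From $e_k=y_k-\kappa e_{k-1}$ we get $\|e\|\le2\|y\|$ and $\hat y_k=\kappa y_{k-1}-\kappa^2e_{k-2}$, where $e_{-1}=0$. Therefore
$$\sum_{k=1}^N\big[y_k^2-(y_k-\hat y_k)^2\big]\ge2\kappa\sum_{k=1}^Ny_ky_{k-1}-8\kappa^2\|y\|^2 .$$
By the Chebyshev and Markov inequalities, there is an absolute constant $c_2$ such that, with probability at least $0.99$,
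$$\Big|\sum_{k=1}^Ny_ky_{k-1}-bH^2\Big|\le c_2(\sqrt N+H),\qquad \|y\|^2\le c_2(N+H^2).$$
Now $b\kappa=|\kappa|$ and $|\kappa|(N+H^2)\le(20\delta+\mu)H^2$. So for small $\delta_0$ and large $N$, the filter gains at least $|\kappa|H^2\ge\theta H^4/4$.

Combining the two estimates, with conditional probability at least $1/5$,
$$\mathcal R_N\ge\frac{\theta H^4}4-40\ge\frac18\Big(\frac N{20\delta}\Big)^{4/q-1}.$$
The unconditional probability is at least $2\delta$. ∎

### D.3 Proof of part (b)

Take $H^2=16N$. At $k=1$ the Kalman prediction is the conditional mean under each model, so this step has nonnegative expected regret.

For $k\ge2$, let $\mathcal G_k$ be generated by the algorithm's random seed and by
$$(z_j)_{j<k},\qquad (o_j)_{j\le k-2},\qquad (b\,o_j)_{j\le k-3}.$$
Then $\tilde y_k$ is $\mathcal G_k$-measurable, and
$$\bar y_k:=\mathbb E[y_k\mid\mathcal G_k]=o_{k-2}\,\mathbb E[b\mid\mathcal G_k].$$
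The two factors are independent. With probability at most $N\theta$, some $o_j$ with $j\le k-3$ is nonzero. Otherwise only $(z_0,z_1)$ carries information about $b$, and the Gaussian likelihood ratio gives
$$\big|\mathbb E[b\mid\mathcal G_k]\big|=\Big|\tanh\frac{\mu z_0z_1}{\bar R(3+\mu)-\mu^2}\Big|\le\mu|z_0z_1| .$$
Since $N\theta=\mu/16$, for large $N$ we obtain
$$\mathbb E\bar y_k^2\le\mu\big(N\theta+O(\mu^2)\big)\le\mu^2/8 .$$
By (4), $\mathbb Ey_k^2-\bar R=\mu^2/\bar R\ge\mu^2/4$. Hence
$$\mathbb E(y_k-\tilde y_k)^2-\bar R=\mathbb Ey_k^2-\bar R-\mathbb E\bar y_k^2+\mathbb E(\tilde y_k-\bar y_k)^2\ge\frac{\mu^2}8+\mathbb E(\tilde y_k-\bar y_k)^2. \tag{5}$$
Sum over $k$ and use $\mu^2=(16N)^{2-q}$. ∎

## E Proof of Theorem 2

### E.1 Proof of part (a)

Consider first the warm-up and the epochs with $T\le c/\delta$. With probability $1-\delta/3$, all noises there are bounded by $\mathrm{poly}(1/\delta)$. The outputs, the predictions and the regret are then also bounded by $\mathrm{poly}(1/\delta)$.

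In every later epoch, apply Lemma C.1 to $I=[T/2,T-1]$. Except with total probability $\delta/3$, it gives $\bar V_k\gtrsim T\Gamma$ for all $k\ge T-1$. In particular, $Z_k^*\bar V_{k-1}^{-1}Z_k\lesssim\|\phi_k\|^2/T$ throughout the epoch.

Let $\mathcal L_k(G')=\lambda\|G'\|^2+\sum_{t=p}^k\|y_t-G'Z_t\|^2$, and put
$$\Xi_k:=\mathcal L_k(G)-\min\mathcal L_k=\|(\tilde G_k-G)\bar V_k^{1/2}\|^2=\Big\|\Big(\sum_{t=p}^k(\varepsilon_t+\eta_t)Z_t^*-\lambda G\Big)\bar V_k^{-1/2}\Big\|^2 .$$
With $\ell_k=Z_k^*\bar V_k^{-1}Z_k\le1$, the recursive least-squares identity reads
$$\min\mathcal L_k-\min\mathcal L_{k-1}=(1-\ell_k)\|y_k-\tilde y_k\|^2 .$$
Sum this over any initial part of the epoch, and use
$$\|y_k-\tilde y_k\|^2\le2\|\varepsilon_k+\eta_k\|^2+2\,\Xi_{k-1}Z_k^*\bar V_{k-1}^{-1}Z_k .$$
The result is
$$\sum_k\big(\|y_k-\tilde y_k\|^2-\|y_k-GZ_k\|^2\big)\lesssim\max_{T-1\le k<2T}\Xi_k\cdot\Big(1+\frac1T\sum_k\|\phi_k\|^2\Big)+\frac1T\sum_k\|\varepsilon_k+\eta_k\|^2\|\phi_k\|^2 .$$

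Apply Markov's inequality to the three random quantities on the right, with failure probability of order $\delta/\log N$ each. Up to factors $\mathrm{poly}(\log N/\delta)$, they are bounded as follows.

- By Lemma C.2(a), $\max_k\Xi_k$ is at most $T^{4/q-1}$.
- By (2), $T^{-1}\sum_k\|\phi_k\|^2$ is at most 1.
- The last sum is at most $T^{4/q}$. Indeed, since $q/4\le1$, its $(q/4)$-th power is at most $\sum_k(\|\varepsilon_k+\eta_k\|\|\phi_k\|)^{q/2}$, which has mean $\lesssim T$.

Finally, $GZ_k-\hat y_k$ is negligible. Summing over the epochs completes the proof. ∎

### E.2 Proof of part (b)

Use the models of Appendix D.3. Consider the event that exactly one of $o_0,\dots,o_N$ is nonzero, with index in $[N/4,N/3]$. Its probability is of order $N\theta\asymp N^{1-q/2}$. Condition on $b$ and on any spike configuration in this event.

Fix $k\in[N/2,N]$, and let $p=O(\log N)$ be the horizon in use at time $k$. By Chebyshev's inequality, uniformly in $k$,
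$$\bar V_{k-1}=3k\,\mathrm{Id}+H^2\Theta+O_P(p^2\sqrt N),\qquad \sum_{t=p}^{k-1}y_tZ_t^*=bH^2(0,\dots,0,1)+O_P(p\sqrt N).$$
Here $\Theta$ is tridiagonal, with diagonal entries 2 and off-diagonal entries $b$, so $0\preceq\Theta\preceq4\,\mathrm{Id}$.

It follows that $\tilde G_{k-1}=G^\circ+o_P(1/p)$ for a deterministic $G^\circ$ with
$$\|G^\circ\|\ge\frac{H^2}{3N+4H^2}\ge\frac15 .$$
Also $Z_k\sim\mathcal N(0,3\,\mathrm{Id})$ and $\bar y_k=0$. So the conditional mean of $(\tilde y_k-\bar y_k)^2$ is bounded below by a positive constant. Summing (5) gives $\mathbb E\mathcal R_N\ge cN^{2-q/2}$. ∎

## F Proof of Theorem 3

We may assume $q\le3$. Put
$$\gamma=1-2/q,\qquad \zeta=T^{1-q/2}\ge T^{-1/2},\qquad h=\mathbb E\,\varepsilon_t\operatorname{clip}_M(E_t)^* .$$
Since $\mathbb E\varepsilon_tE_t^*$ is negligible, $\|h\|\lesssim M^{2-q}$.

### F.1 The linear estimate

**Proposition F.1.** If $a$ is large enough, there is a deterministic $\alpha\in[1/T,1]$ with $\alpha\lesssim\|h\|+M/\sqrt T$ such that
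$$\mathbb P\big(\|(\hat G-G)\Gamma^{1/2}\|>\alpha\big)\le\mathbb P(\mathcal A^c)+e^{-\Omega(\log^2T)}.$$

*Proof.* **Most blocks are good.** Call a block $I$ *good* if it satisfies the following conditions.

1. The average of $(\|\varepsilon_t\|+\|E_t\|)^q$ over $I$ is $\lesssim1$. So is the sum of $\|E_t\|^2$ over the first $p$ points of $I$.
2. With and without primes, $\|\langle\varepsilon,E\rangle\|\lesssim T^{-\gamma}$ and $\|\langle\varepsilon,X^\circ\rangle(\langle X^\circ,X^\circ\rangle+\mathrm{Id})^{-1/2}\|\lesssim T^{-1/2}$.
3. We have $\|\langle\varepsilon,\operatorname{clip}_M(E)\rangle'\|\lesssim\|h\|+M/\sqrt T$.

Choose the implied factors so that each block is good with probability at least $0.9$, conditionally on the noise up to the end of the previous block. This is possible by Markov's inequality and Lemma C.2. Apart from $X^\circ$, all variables involved are independent of that noise. In condition 3, the summands are $2p$-dependent and have second moment $O(M^2)$.

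By Azuma's inequality, more than half of the blocks are good, except with probability $e^{-\Omega(L)}$. Assume this event, the event $\mathcal A$, and the conclusion of Lemma C.1 for every block. Fix a good block.

**A correlation inequality.** For any matrix $\Delta$, put $d_t=\Delta Z_t$ and let $D_t$ stack $d_{t-p},\dots,d_{t-1}$. Then
$$\|\Delta\|\lesssim\|\Delta\Gamma^{1/2}\|\lesssim|d|,\qquad |D|'\le\sqrt p\,|d|. \tag{6}$$
By (1), $d=\Delta F_1E+\Delta F_2X+\Delta\eta'$. Both coefficient matrices have norm $\lesssim|d|$. Since $|E|\lesssim1$, the triangle inequality also gives $|\Delta F_2X|\lesssim|d|$. Consequently, every sequence $u$ satisfies
$$\|\langle u,d\rangle\|\lesssim|d|\Big(\|\langle u,E\rangle\|+\|\langle u,X\rangle(\langle X,X\rangle+\mathrm{Id})^{-1/2}\|+\frac{|u|}T\Big). \tag{7}$$
The vector $D_t$ is linear in $(Z_t,X_t)$, with coefficients $\lesssim\|\Delta\|$. So the same argument bounds $\langle u,D\rangle'$, with primes inside the parentheses. Taking $u=\varepsilon$ gives
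$$\|\langle\varepsilon,d\rangle\|+\|\langle\varepsilon,D\rangle'\|\lesssim T^{-\gamma}|d|. \tag{8}$$

**The true filter has a small score.** Let $\Pi$ be the orthogonal projection onto the sequences $\Delta Z$ on $I$. Admissibility means $|\Pi r|\le1/M$. By (8), $|\Pi\varepsilon|\lesssim T^{-\gamma}$, so $G$ is admissible. Conditions 2 and 3 then give
$$S_I(G)\lesssim\|h\|+M/\sqrt T. \tag{9}$$

**A small score implies a small error.** Let $G'$ be admissible with $\|G'\|\le\log T$, and take $\Delta=G'-G$. Up to negligible terms, $r=\varepsilon-d$ and $\hat E=E-D$. These terms contribute at most $1/T$ below, and we omit them. Admissibility gives $|d|\le2/M$.

Apply (7) with $u=d=\varepsilon-r$. By condition 1, omitting the first $p$ terms of $\langle d,E\rangle$ costs $\lesssim|d|/\sqrt T$, which can be absorbed on the left. Thus
$$|d|\lesssim\|\langle d,E\rangle'\|+S_I(G')+T^{-1/2}. \tag{10}$$
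Write $\chi(z)=z-\operatorname{clip}_M(z)$. Then
$$\langle r,\operatorname{clip}_M\hat E\rangle'-\langle\varepsilon,\operatorname{clip}_ME\rangle'=-\langle d,E\rangle'+\langle d,E-\operatorname{clip}_M\hat E\rangle'-\langle\varepsilon,D\rangle'-\langle\varepsilon,\chi(\hat E)-\chi(E)\rangle'.$$
Each of the last three terms has norm $\lesssim M^{-\gamma}|d|$, for the following reasons.

- For the first, $|E-\operatorname{clip}_M\hat E|'\le|\chi(E)|+|D|'\lesssim M^{1-q/2}+M^{-1}$.
- For the second, use (8).
- For the third, $\|\chi(\hat E_t)-\chi(E_t)\|\le\|D_t\|\,1\{\|E_t\|+\|D_t\|>M\}$. Among the times in the primed sum, the indicator is nonzero on a fraction $\lesssim M^{-2}$. Apply Hölder's inequality with exponents $q$, $2$ and $2/\gamma$.

Substitute these bounds and condition 3 into (10). For large $a$, the term $M^{-\gamma}|d|$ can be absorbed on the left. Together with (6), this gives
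$$\|(G'-G)\Gamma^{1/2}\|\lesssim S_I(G')+\|h\|+M/\sqrt T. \tag{11}$$

**Taking the median.** The bound (9) holds on more than half of the blocks, so it bounds the median score of $G$. It therefore bounds the median score of $\hat G$. Hence $\hat G$ satisfies the same bound on at least one good block, and (11) applies there. Finally, $\alpha\le1$ for large $a$ and $T$, because $\|h\|\lesssim M^{2-q}$. ∎

### F.2 The nonlinear correction

For the analysis, replace $\hat G$ by $G$ whenever $\|(\hat G-G)\Gamma^{1/2}\|>\alpha$. The modified estimate still depends only on the noise up to time $3T/4$. Before and after this change, the loss at each step has $L^{q/2}$ norm at most $T^{O(n)}$. By Hölder's inequality and the choice of a large $c_1$, its mean changes by at most $1/T$.

After the modification,
$$\|\varepsilon_t\|,\ \|E_t\|,\ \|r_t\|,\ \|\hat E_t\|\le U_t,\qquad \|r_t-\varepsilon_t\|,\ \|\hat E_t-E_t\|\le\alpha U_t .$$
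Put $\Lambda=M^{q/2-1}$ and $s_j=M_j^{1-q/2}\le1/\Lambda$. The moment bound on $U_t$ gives
$$\mathbb EU_t^21\{U_t>M_{j-1}\}\lesssim s_j^2 .$$
The map $\psi_j$ is 2-Lipschitz, vanishes on the ball of radius $M_{j-1}$, and satisfies $\|\psi_j(z)\|\le\min\{\|z\|,M_j\}$. Therefore
$$\|\psi_j(E_t)\|_{L^2}\lesssim s_j,\qquad \|\psi_j(\hat E_t)-\psi_j(E_t)\|_{L^2}\lesssim\alpha s_j. \tag{12}$$

**The bias is controlled by the tail correlations.** Let $g_j=\mathbb E\,\varepsilon_t\psi_j(E_t)^*$ and $g^2=\sum_j\|g_j\|^2$. The sum $h+\sum_jg_j$ telescopes to $\mathbb E\,\varepsilon_t\operatorname{clip}_{M_J}(E_t)^*$. Since $\mathbb E\varepsilon_tE_t^*$ is negligible, this has norm $\lesssim M_J^{2-q}\le\zeta$. As $J\lesssim1$, we get $\|h\|\lesssim g+\zeta$, and hence
$$\alpha\lesssim g+M\zeta. \tag{13}$$

**Mean and second moment of $\hat g_j$.** Let $\bar g_j=|W|^{-1}\sum_{t\in W}\varepsilon_t\psi_j(E_t)^*$. Its mean is $g_j$, and its summands are $2p$-dependent. So
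$$\mathbb E\|\bar g_j-g_j\|^2\lesssim M_j^2s_j^2/T=M_j^{4-q}/T. \tag{14}$$
We have $\hat g_j=\operatorname{clip}_1(\bar g_j+a_j)$, where
$$\|a_j\|\le\frac{3\alpha}{|W|}\sum_{t\in W}U_t^21\{U_t>M_{j-1}\}.$$
Thus $\mathbb E\|a_j\|\lesssim\alpha s_j^2$. By Lemma C.3, also $\mathbb E\min\{1,\|a_j\|^2\}\lesssim\alpha^2+\zeta^2$.

Since $\|g_j\|\lesssim s_j^2$, for large $a$ we have $\|g_j\|\le1/2$. This implies
$$\|\bar g_j-\operatorname{clip}_1\bar g_j\|\le(\|\bar g_j-g_j\|-1/2)_+\le\|\bar g_j-g_j\|^2 .$$
Using (14) and $M_j\le2\sqrt T$, we obtain
$$\|\mathbb E\hat g_j-g_j\|\lesssim\alpha/\Lambda+\zeta. \tag{15}$$
Next, $\|\hat g_j\|\le\|\bar g_j\|+\min\{1,\|a_j\|\}$. Also, because $q\le3$,
$$s_j\big(M_j^{4-q}/T\big)^{1/2}=M_j^{3-q}/\sqrt T\lesssim\zeta .$$
It follows that
$$s_j\|\hat g_j\|_{L^2}\lesssim(g+\alpha)/\Lambda+\zeta. \tag{16}$$

**The loss at one step.** Fix $k\in[T,2T)$. Put $d_k=\varepsilon_k-r_k$ and $f_k=\Lambda\sum_j\hat g_j\psi_j(\hat E_k)$. Then $y_k-\tilde y_k=\varepsilon_k-d_k-f_k$, so
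$$\mathbb E\|y_k-\tilde y_k\|^2-\mathbb E\|\varepsilon_k\|^2\le2\mathbb E\|d_k\|^2+2\mathbb E\|f_k\|^2-2\mathbb E\varepsilon_k^*d_k-2\mathbb E\varepsilon_k^*f_k. \tag{17}$$
The pair $(\varepsilon_k,E_k)$ is independent of the noise up to time $3T/4$, and hence of $\hat G$ and all $\hat g_j$. We bound the four terms of (17) in turn.

First, $\mathbb E\|d_k\|^2\lesssim\alpha^2$.

Second, by independence, $\|\hat g_j\|\le1$, (12) and (16),
$$\|f_k\|_{L^2}\lesssim\Lambda\sum_j\big(s_j\|\hat g_j\|_{L^2}+\alpha s_j\big)\lesssim g+\alpha+\Lambda\zeta .$$

Third, $d_k=(\hat G-G)Z_k-\eta_k$. As in Lemma C.2(a), the conditional mean of $\varepsilon_kZ_k^*$ given the noise up to time $3T/4$ is negligible. So $\mathbb E\varepsilon_k^*d_k$ is negligible.

Fourth, independence gives
$$\mathbb E\,\varepsilon_k^*\hat g_j\psi_j(E_k)=\operatorname{tr}(g_j^*\,\mathbb E\hat g_j).$$
By Cauchy–Schwarz, independence and (12), replacing $E_k$ by $\hat E_k$ changes this by $\lesssim\alpha s_j\|\hat g_j\|_{L^2}$. With (15) and (16), we get
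$$\big|\mathbb E\varepsilon_k^*f_k-\Lambda g^2\big|\lesssim(g+\alpha)(g+\alpha+\Lambda\zeta).$$

Insert these bounds into (17), and use (13) and $\Lambda\le M$. Since $e_k-\varepsilon_k$ is negligible and $1/T\le\zeta^2$, the original algorithm satisfies
$$\mathbb E\|y_k-\tilde y_k\|^2-\mathbb E\|e_k\|^2\le-2\Lambda g^2+c(\log T)^c\big(g^2+M^2\zeta^2\big),$$
where $c$ does not depend on $a$.

Choose $a$ so large that $\Lambda=(\log T)^{a(q/2-1)}\ge c(\log T)^c$. The terms in $g^2$ then have a nonpositive sum, so each step of the epoch has expected regret at most $\tilde O(T^{2-q})$. The warm-up costs $O(1)$. Summing over the steps and the epochs gives $\mathbb E\mathcal R_N\le\tilde O(N^{3-q})$. ∎
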